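\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\zld}{\zeta^{LD}}
\newcommand{\pmin}{p_{\min}}

\begin{document}

\title{An Optimal Number of Subproblem Rounds for Computing Lagrangian Dual Bounds in Stochastic Mixed-Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scenario decomposition methods compute the Lagrangian dual value of a two-stage stochastic mixed-integer program in rounds, solving one mixed-integer linear program per scenario in each round. We study how many rounds are needed. Let $n$ be the number of first-stage variables, $\epsilon$ the relative accuracy, $\chi$ an error-bound constant of the convexified problem, and $\kappa=\min\{\chi,1/\epsilon\}$. We give a deterministic method that uses $n\kappa^{2/3}$ rounds, up to logarithmic factors. The number of scenarios enters only through these factors, and the dependence on $\kappa$ is better than the linear one obtained from progressive hedging. We also prove that, for $\kappa\le n$, no deterministic method does better by more than logarithmic factors. In particular, about $n^{5/3}$ rounds can be necessary, although about $n$ subproblems per scenario suffice when they are solved one at a time.
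\end{abstract}

\section{Introduction}

In a two-stage stochastic mixed-integer program (SMIP), a decision $x\in\reals^n$ is taken first. A scenario $s$ from a finite set $\SC$ then occurs with probability $p_s>0$, and a recourse decision $y$ is chosen so that $(x,y)$ lies in a mixed-integer linear set $K_s$. The cost is $c^\top x+q_s^\top y$. Strong lower bounds are obtained by giving each scenario its own copy of $x$ and pricing the requirement that the copies agree \cite{CS}. With
\begin{equation}\label{EqSub}
\phi_s(\omega):=\min_{x,y}\{(c+\omega)^\top x+q_s^\top y : (x,y)\in K_s\},
\end{equation}
the best such bound is
\begin{equation}\label{EqDual}
\zld:=\max_\omega\Big\{\sum_{s}p_s\phi_s(\omega_s) : \sum_s p_s\omega_s=0\Big\}.
\end{equation}
We call $(x,v)$ a \emph{column} of scenario $s$ if $v=c^\top x+q_s^\top y$ for some $(x,y)\in K_s$, and we let $C_s$ be the convex hull of these columns. We assume that each $C_s$ is a polytope and that the following convexified problem is feasible. Linear programming duality then gives
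\begin{equation}\label{EqPrimal}
\zld=\min_{z,v}\Big\{\sum_s p_sv_s : (z,v_s)\in C_s\ \ \forall s\in\SC\Big\}.
\end{equation}

The expensive step in computing $\zld$ is the mixed-integer linear program (MILP) \eqref{EqSub}. Boland et al.~\cite{FWPH} combined progressive hedging (PH) \cite{RW} with a Frank-Wolfe step. Their method, FW-PH, converges to $\zld$ while solving a single MILP per scenario in each iteration, and these MILPs can be solved in parallel. They give no rate. We ask how many iterations the best method of this kind needs.

In a \emph{round}, a method chooses any $\omega_s\in\reals^n$ for each $s$ and receives an optimal column for $\phi_s(\omega_s)$. It has no other access to the scenarios. Computation between rounds is not counted. Let $Z^*$ be the set of optimal $z$ in \eqref{EqPrimal}, and let all norms be Euclidean. The method is given $n$, the probabilities, and numbers $D,R>0$, $M\ge1$ and $\chi\in[1,\infty]$ with the following properties.
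\begin{enumerate}
\item[(A1)] Some $z^*\in Z^*$ has $\norm{z^*}\le D$, and some optimal solution $\omega^*$ of \eqref{EqDual} has $\sum_sp_s\norm{\omega_s^*}\le R$.
\item[(A2)] Every column has $\norm{x}\le MD$ and $|v|\le MRD$.
\item[(A3)] If $\chi<\infty$, then for all $z\in\reals^n$ and $(x_s,v_s)\in C_s$,
\[
\dist(z,Z^*)\le\chi\Big[\frac1R\Big(\sum_sp_sv_s-\zld\Big)+\max_s\norm{x_s-z}\Big].
\]
\end{enumerate}
Assumption (A1) bounds the distance from the starting point, taken to be the origin, to a saddle point, as in the usual analysis of PH. Assumption (A3) is optional. By Hoffman's bound \cite{Hoffman}, it holds for some finite $\chi$ whenever the bound $R$ in (A1) is strict. The task is to determine $\zld$ within $\epsilon RD$, where $0<\epsilon\le1$. We write
\[
\kappa:=\min\{\chi,1/\epsilon\},\qquad \pmin:=\min_sp_s,\qquad L:=\ln\frac{2M}{\epsilon\,\pmin}.
\]

We summarize the known bounds, ignoring logarithmic factors. Subgradient and bundle methods take a number of rounds proportional to $\epsilon^{-2}$, with a constant that grows with the diameter of the first-stage set. Dubois-Taine et al.~\cite{DT} reduce the total number of subproblems by sampling, but still take $\epsilon^{-2}$ sequential steps. PH with exact subproblems takes $1/\epsilon$ iterations when $R$ bounds the root mean square of $\norm{\omega^*_s}$ \cite{HY}. Solving its subproblems over $C_s$ by cutting planes gives $n/\epsilon$ rounds. Frank-Wolfe schemes can have faster rates, with constants that depend on the facial geometry of the polytopes \cite{KP}. A cutting-plane method \cite{NY} takes $n|\SC|$ rounds when applied to \eqref{EqDual}, and $n^2$ rounds when one such method in $z$ calls another in each $\omega_s$. Dong et al.~\cite{DJLPY} showed that $n|\SC|$ oracle calls \emph{in total} suffice for decomposable problems such as \eqref{EqDual}, but their calls are sequential. Recent computational work on $\zld$ is reviewed in \cite{KLM}.

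Our main contribution is a pair of matching bounds:
\[
O\big(n\kappa^{2/3}L^3\big)\ \text{rounds suffice},\qquad
\Omega\big(n\min\{\kappa,n/\ln n\}^{2/3}\big)\ \text{rounds are necessary}.
\]
These are Theorems~\ref{ThmUpper} and~\ref{ThmLower}. The second holds for every deterministic method, including FW-PH, on instances with $M\le n$ and at most $n$ equally likely scenarios. The exponent $2/3$ is thus optimal for $\kappa\le n$. This covers both the sublinear regime $\kappa=1/\epsilon$, where the error after $N$ rounds is about $(n/N)^{3/2}$, and the regime of linear convergence $\kappa=\chi$.

The method avoids waiting until the inner approximations of all scenarios are accurate. It proceeds once the inaccurate scenarios carry little weight, and replaces their multipliers with ones computed in advance. The repaired multipliers nearly sum to zero, so they give a nearly flat lower bound on the objective. A subgradient method in $z$ needs few steps when all its subgradients are small.

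We use several existing ideas. Querying each block at the centroid of an exponential density, and charging failed queries to lost volume, follows Dong et al.~\cite{DJLPY}. The lower bound uses Nemirovski's chain of hidden directions \cite{Nem}, divided among components as in \cite{AS,WS}, an adaptive form of the wall of Bubeck et al.~\cite{BJLLS}, and hidden signs as in \cite{GKNS}. The repair step, and the construction that makes every link of a chain of length about $n^{2/3}$ cost order $n$ rounds, are new to our knowledge. An exponent $2/3$ also arises, through acceleration, for the ball oracle of Carmon et al.~\cite{Carmon}. Our method uses no acceleration.

Section~\ref{Sec2} collects the facts we need about inner approximations and the center-of-gravity method. Section~\ref{Sec3} gives the new method and its analysis. Section~\ref{Sec4} constructs the worst-case instances, and Section~\ref{Sec5} discusses limitations and open questions.

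\section{Inner Approximations and Center-of-Gravity-Based Methods}\label{Sec2}

In this section and the next we divide $x$ by $D$, $\omega$ by $R$ and $v$ by $RD$, so that $D=R=1$. This does not change $M$ or $\chi$. Let $B$ be the unit ball of $\reals^n$.

\subsection{Bounds on the dual value}

Any multipliers $\omega=(\omega_s)_{s\in\SC}$, dual feasible or not, define an affine function
\[
\psi_\omega(z):=\sum_sp_s\big(\phi_s(\omega_s)-\omega_s^\top z\big).
\]
If $(z,v)$ is optimal in \eqref{EqPrimal}, then $\phi_s(\omega_s)\le v_s+\omega_s^\top z$. Hence
\begin{equation}\label{EqMinorant}
\psi_\omega(z)\le\zld\qquad\text{for all } z\in Z^*.
\end{equation}

Upper bounds come from the set $V_s\neq\emptyset$ of columns received so far for scenario $s$. For $z\in\reals^n$ and $t\in\reals^{\SC}$, define
\begin{align*}
\widehat\phi_s(\omega)&:=\min\{v+\omega^\top x:(x,v)\in V_s\},\\
g_s(z,t_s)&:=\min\{\norm{x-z}+(v-t_s)_+:(x,v)\in\conv(V_s)\},\\
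J(z,t)&:=\sum_sp_st_s+2\max_sg_s(z,t_s),\qquad U:=\min_{z,t}J(z,t).
\end{align*}
None of these quantities increases when columns are added.

\begin{lemma}\label{LemU}
For all $(z,t)$ and $s$,
\begin{equation}\label{EqCoercive}
g_s(z,t_s)\le J(z,t)+M,\qquad p_st_s\le J(z,t)+M.
\end{equation}
The function $J$ has bounded level sets, and $-M\le\zld\le U\le3M$. If $\chi<\infty$, every minimizer $(z,t)$ of $J$ satisfies $\dist(z,Z^*)\le\chi(U-\zld)$.
\end{lemma}
\begin{proof}
Let $G=\max_sg_s(z,t_s)$, and let $(x_s,v_s)$ attain $g_s(z,t_s)$. Then $\norm{x_s-z}\le G$ and $v_s\le t_s+G$. By (A2), $\norm z\le M+G$ and $t_s+M+G\ge0$. The identity
\[
J+M=G+\sum_sp_s(t_s+M+G)
\]
now gives \eqref{EqCoercive} and the boundedness of the level sets. Next,
\[
J\ge\sum_sp_sv_s+\max_s\norm{x_s-z}\ge\sum_sp_s\big(v_s+(\omega_s^*)^\top(x_s-z)\big)\ge\zld .
\]
The first of these inequalities and (A3) give the distance bound. Finally, $J\le3M$ at $z=0$, $t_s=M$, and $\zld\ge-M$ by (A2).
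\end{proof}

\subsection{Probing a first-stage point}

We use two classical results.
\begin{enumerate}
\item[(F1)] Under a log-concave probability density, every closed halfspace that contains the centroid has probability at least $1/e$ \cite{Grunbaum,LV}.
\item[(F2)] Let a concave function vary by at most $A$ on a convex body in $\reals^n$. The best of the first $N$ points queried by the center-of-gravity method is within $A(1-1/e)^{N/n}$ of the maximum \cite[Theorem 2.1]{Bubeck}.
\end{enumerate}
Fix a tolerance $0<\delta\le2M/5$, and put
\[
\Lambda:=\ln\frac{16M}{\delta\,\pmin}.
\]
Since $|\SC|\le1/\pmin$, we have $\Lambda\ge\ln(40|\SC|)\ge1+\ln|\SC|$.

To \emph{probe} a point $y\in MB$, we do the following for each radius $\rho\in\{1,2,4,\dots\}$ with $\rho<4/\pmin$. Every scenario runs $\lceil3n\Lambda\rceil$ steps of the center-of-gravity method to maximize $\phi_s(\omega)-\omega^\top y$ over $\rho B$. A returned column $(x,v)$ supplies the supergradient $x-y$ and is added to $V_s$. Let $\omega_s^{y,\rho}$ be the best point queried. A probe takes $O(n\Lambda^2)$ rounds.

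\begin{lemma}\label{LemProbe}
At any time after $y$ has been probed, for each $s$ and each of these radii $\rho$,
\[
\phi_s(\omega_s^{y,\rho})-(\omega_s^{y,\rho})^\top y\ \ge\ \widehat\phi_s(\omega)-\omega^\top y-\delta\qquad\text{for all }\omega\in\rho B.
\]
\end{lemma}
\begin{proof}
At every queried point, $\widehat\phi_s$ has the same value as $\phi_s$ and admits the returned supergradient. So the run is also a valid run of the center-of-gravity method on $\widehat\phi_s(\omega)-\omega^\top y$. This function is $2M$-Lipschitz, and therefore varies by at most $4\rho M\le\delta e^\Lambda$ on $\rho B$. Apply (F2) and $(1-1/e)^3\le1/e$.
\end{proof}

\section{The Center-and-Repair method}\label{Sec3}

The multipliers of the method come from a smoothed version of $J$. Let $W:=B\times[0,1]$. For $w=(\mu,\theta)\in W$, define the concave function
\[
H_s(w;z,t_s):=\min\{\mu^\top(x-z)+\theta(v-t_s):(x,v)\in V_s\}.
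\]
By the minimax theorem, $\max_{w\in W}H_s(w;z,t_s)=g_s(z,t_s)$. With $\tau:=\delta/(2(n+2)\Lambda)$, put
\[
Q_s(z,t_s):=\frac1{\operatorname{vol}W}\int_We^{H_s(w;z,t_s)/\tau}\,dw,\qquad
\widetilde J(z,t):=\sum_sp_st_s+2\tau\ln\sum_sQ_s(z,t_s).
\]
The function $\widetilde J$ is smooth and convex. Its minimum value $\Phi$ does not increase when columns are added.

\begin{lemma}\label{LemSmooth}
The minimum $\Phi$ is attained, and
\[
U-\delta-2\tau(n+1)\Lambda\ \le\ \Phi\ \le\ U+\delta .
\]
In particular, $\Phi\ge U-2\delta$.
\end{lemma}
\begin{proof}
Since $\tau\ln Q_s\le g_s$, we have $\widetilde J\le J+2\tau\ln|\SC|\le J+\delta$.

For the lower bound, fix $(z,t)$. Let $s$ maximize $g_s$, let $w^*$ maximize $H_s$, and put $\beta=e^{-\Lambda}$. We have $H_s(w)\ge-2M-\mu^\top z-\theta t_s$, so the average of $H_s$ over $W$ is at least $-2M-t_s/2$. Restrict the integral defining $Q_s$ to $(1-\beta)w^*+\beta W$. Concavity of $H_s$ and Jensen's inequality give
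\[
\tau\ln Q_s\ge(1-\beta)g_s-\beta(2M+t_s/2)-\tau(n+1)\Lambda .
\]
Together with \eqref{EqCoercive}, this yields
\[
\widetilde J\ge J-\frac{3\beta}{\pmin}(J+M)-4\beta M-2\tau(n+1)\Lambda .
\]
Since $3\beta<\pmin$, the right-hand side is an increasing affine function of $J$. Thus $\widetilde J$ has bounded level sets, and we may replace $J$ by $U$ in the bound. It remains to use $U+M\le4M$ and $16\beta M/\pmin=\delta$.
\end{proof}

A \emph{centered round} is defined as follows. Let $(z,t)$ minimize $\widetilde J$, and evaluate $H_s$ and $Q_s$ at this point. Let $(\bar\mu_s,\bar\theta_s)$ and $\bar H_s$ be the means of $w$ and of $H_s(w)$ under the density on $W$ proportional to $e^{H_s/\tau}$. Note that $0<\bar\theta_s<1$. Set
\[
\pi_s:=\frac{Q_s}{\sum_{s'}Q_{s'}},\qquad
\omega_s:=\frac{\bar\mu_s}{\bar\theta_s},\qquad
\ell_s:=t_s+\omega_s^\top z+\frac{\bar H_s-\tau}{\bar\theta_s}.
\]
Then solve \eqref{EqSub} at $\omega_s$ for every $s$, and add the returned columns. The number $\ell_s$ is a prediction of $\phi_s(\omega_s)$. The set of \emph{failed} scenarios and its weight are
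\[
F:=\{s:\phi_s(\omega_s)<\ell_s\},\qquad\pi(F):=\sum_{s\in F}\pi_s .
\]

\begin{lemma}\label{LemRound}
A centered round has the following properties, where $U$ and $\widehat\phi_s$ refer to the start of the round.
\begin{enumerate}
\item $\sum_sp_s\omega_s=0$, and $\max\{1,\norm{\omega_s}\}\le2\pi_s/p_s$ for every $s$.
\item $\ell_s\le\widehat\phi_s(\omega_s)$ for every $s$, and $\sum_sp_s\ell_s\ge U-2\delta$.
\item The round decreases $\Phi$ by at least $2\tau\pi(F)/e$.
\end{enumerate}
\end{lemma}
\begin{proof}
The stationarity conditions of $\widetilde J$ are
\begin{equation}\label{EqStat}
\sum_s\pi_s\bar\mu_s=0,\qquad p_s=2\pi_s\bar\theta_s\quad\forall s\in\SC.
\end{equation}
Hence $p_s\omega_s=2\pi_s\bar\mu_s$, and part 1 follows.

By concavity,
\[
\bar H_s\le H_s(\bar\mu_s,\bar\theta_s)=\bar\theta_s\big(\widehat\phi_s(\omega_s)-\omega_s^\top z-t_s\big),
\]
so $\ell_s\le\widehat\phi_s(\omega_s)$. The mean of $e^{-H_s/\tau}$ under the density is $1/Q_s$, so $\bar H_s\ge\tau\ln Q_s$ by Jensen's inequality. Also, $\sum_s\pi_s\ln Q_s\ge\ln\sum_sQ_s-\ln|\SC|$, because the entropy of $\pi$ is at most $\ln|\SC|$. Using \eqref{EqStat} and Lemma~\ref{LemSmooth}, we obtain
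\[
\sum_sp_s\ell_s=\sum_sp_st_s+2\sum_s\pi_s(\bar H_s-\tau)\ge\Phi-2\tau(1+\ln|\SC|)\ge U-2\delta .
\]

For part 3, observe that $Q_s$ is a fixed multiple of the integral of $e^{h/\tau}$ over the convex set $\{(w,h)\in W\times\reals:h\le H_s(w)\}$. The corresponding log-concave density has centroid $(\bar\mu_s,\bar\theta_s,\bar H_s-\tau)$. The returned column $(x,v)$ intersects this set with the halfspace
\[
h\le\mu^\top(x-z)+\theta(v-t_s).
\]
At the centroid, the right-hand side equals $\bar\theta_s(\phi_s(\omega_s)-\omega_s^\top z-t_s)$. For $s\in F$ this is less than $\bar H_s-\tau$, so the centroid is cut off. By (F1), $Q_s(z,t_s)$ is multiplied by at most $1-1/e$. No other $Q_s$ increases. The new value of $\widetilde J(z,t)$ is therefore at most $\Phi+2\tau\ln(1-\pi(F)/e)$.
\end{proof}

The method is stated in Algorithm~\ref{AlgCR}. Each call of \textsc{Phase} halves a bound $\Delta$ on $U-\zld$. The sets $V_s$ are kept throughout.

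\begin{algorithm}[hbtp]
\caption{Center-and-Repair applied to problem \eqref{EqPrimal}.\label{AlgCR}}
\begin{algorithmic}[1]
\Function{Phase}{$\Delta,Y,r$}
\State $\delta\gets\Delta/10$, \ $k\gets\lceil(r/\delta)^{2/3}\rceil$, \ choose $y^1\in Y$
\For{$j=1,\dots,k$}
 \State Probe $y^j$
 \Repeat
  \State Perform a centered round, obtaining $\omega,\pi,F$
 \Until{$\pi(F)\le1/(3k)$}
 \State $\omega_s^j\gets\omega_s$ for $s\notin F$
 \State $\omega_s^j\gets\omega_s^{y^j,\rho_s}$ for $s\in F$, with $\rho_s$ the least power of two $\ge2\pi_s/p_s$
 \State $y^{j+1}\gets$ projection onto $Y$ of $y^j+\frac{r\sqrt k}{2}\sum_sp_s\omega_s^j$
\EndFor
\State \textbf{return} $\underline\zeta:=\min_{z\in Y}\frac1k\sum_{j=1}^k\psi_{\omega^j}(z)$
\EndFunction
\Function{Center-and-Repair}{$\epsilon$}
\State Initialize each $V_s$ by one round with $\omega=0$, and set $\Delta\gets4M$
\While{$\Delta>\epsilon$}
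 \If{$\chi\le1/\epsilon$}
  \State $Y\gets MB\cap(z+\chi\Delta B)$, where $(z,t)$ minimizes $J$; \ $r\gets2\chi\Delta$
 \Else
  \State $Y\gets B$; \ $r\gets2$
 \EndIf
 \State $\underline\zeta\gets\textsc{Phase}(\Delta,Y,r)$; \ $\Delta\gets\Delta/2$
\EndWhile
\State \textbf{return} $(\underline\zeta,U)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{PropPhase}
Suppose that $U-\zld\le\Delta\le4M$. Let $Y\subseteq MB$ be a closed convex set of diameter at most $r$ that meets $Z^*$. Then \textsc{Phase}$(\Delta,Y,r)$ takes $O(nk\Lambda^2)$ rounds, and at its end
\[
\underline\zeta\le\zld\le U\le\underline\zeta+\Delta/2 .
\]
\end{proposition}
\begin{proof}
We first count rounds. By Lemmas~\ref{LemU} and~\ref{LemSmooth}, $\Phi$ is at most $\zld+11\delta$ at the start of the phase and is never below $\zld-2\delta$. It never increases during the phase. By Lemma~\ref{LemRound}, each centered round with $\pi(F)>1/(3k)$ decreases it by at least $2\tau/(3ek)$. So the whole phase contains at most $39e(n+2)k\Lambda$ such rounds. There are $k$ other centered rounds and $k$ probes.

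Now fix $j$, and consider the last centered round of iteration $j$. By Lemma~\ref{LemRound}, $\norm{\omega_s}\le\rho_s$ and $1\le\rho_s<4\pi_s/p_s$, so $\rho_s$ is one of the probed radii. For $s\in F$, Lemmas~\ref{LemProbe} and~\ref{LemRound} give
\[
\phi_s(\omega^j_s)-(\omega_s^j)^\top y^j\ \ge\ \ell_s-\omega_s^\top y^j-\delta .
\]
For $s\notin F$ the same inequality holds by the definition of $F$. Multiply by $p_s$ and sum. Since $\sum_sp_s\omega_s=0$ and $U$ never increases,
\begin{equation}\label{EqHigh}
\psi_{\omega^j}(y^j)\ge U-3\delta,
\end{equation}
where $U$ now denotes the value at the end of the phase.

The gradient of $\psi_{\omega^j}$ is $-d^j$, where
\[
d^j:=\sum_sp_s\omega_s^j=\sum_{s\in F}p_s(\omega_s^j-\omega_s).
\]
Hence $\norm{d^j}\le\sum_{s\in F}(4\pi_s+2\pi_s)\le2/k$.

Let $\lambda=r\sqrt k/2$ and $z\in Y$. Projection is nonexpansive, so
\[
\norm{y^{j+1}-z}^2\le\norm{y^j-z}^2-2\lambda(d^j)^\top(z-y^j)+\lambda^2\norm{d^j}^2 .
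\]
Here $(d^j)^\top(z-y^j)=\psi_{\omega^j}(y^j)-\psi_{\omega^j}(z)$. Summing over $j$ gives
\[
\frac1k\sum_{j=1}^k\big(\psi_{\omega^j}(y^j)-\psi_{\omega^j}(z)\big)\le\frac{r^2}{2\lambda k}+\frac{2\lambda}{k^2}=\frac{2r}{k^{3/2}}\le2\delta .
\]
With \eqref{EqHigh}, this shows $\underline\zeta\ge U-5\delta=U-\Delta/2$. The inequalities $\underline\zeta\le\zld\le U$ follow from \eqref{EqMinorant} and Lemma~\ref{LemU}.
\end{proof}

\begin{theorem}\label{ThmUpper}
Under (A1)--(A3), Algorithm~\ref{AlgCR} takes $O(n\kappa^{2/3}L^3)$ rounds. In the original units, its output satisfies
\[
\underline\zeta\le\zld\le U\le\underline\zeta+\epsilon RD .
\]
\end{theorem}
\begin{proof}
The inequality $U-\zld\le\Delta$ holds initially by Lemma~\ref{LemU}. Whenever it holds, the chosen set $Y$ meets $Z^*$, by (A1) or by the last statement of Lemma~\ref{LemU} and $Z^*\subseteq MB$. Proposition~\ref{PropPhase} then preserves the inequality and gives the final accuracy. There are $O(L)$ phases. In each of them $\Delta>\epsilon$, so $\Lambda=O(L)$ and $r/\delta\le20\kappa$.
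\end{proof}

Suppose that $Y$ contains the first-stage part of every column, as it does when $\chi=\infty$ and $D$ bounds the first-stage feasible set. Then the method also produces dual feasible multipliers. Let $\bar\omega=\frac1k\sum_j\omega^j$ and $\bar d=\sum_sp_s\bar\omega_s$. By concavity of $\phi_s$,
\[
\sum_sp_s\phi_s(\bar\omega_s-\bar d)\ge\frac1k\sum_j\sum_sp_s\phi_s(\omega_s^j)-\max_{z\in Y}\bar d^\top z=\underline\zeta .
\]

\section{Worst-Case Instances}\label{Sec4}

We now construct two instances that a given deterministic method cannot distinguish. They differ only in the cost of a hidden point $z^*$ in one scenario. Finding $z^*$ requires $k$ hidden vectors, called \emph{keys}, which are released one after another. Each key is guarded by a different scenario, which delays its release for order $n$ rounds.

Let $n$ exceed a sufficiently large absolute constant, and let the integer $k\ge1$ satisfy
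\begin{equation}\label{EqK}
3000\,k^{3/2}\ln n\le n .
\end{equation}
The following notation is local to this section:
\begin{gather*}
d=\lfloor n/3\rfloor,\qquad T=\lfloor d/4\rfloor,\qquad \xi=\sqrt{20\ln n/d},\\
r=2\xi\sqrt k,\qquad\gamma=\xi r,\qquad\eta=\xi^2\sqrt d,\qquad \nu=\lfloor1/(4\eta)\rfloor .
\end{gather*}
For large $n$ we have $6k\gamma\le1/4$, $2k\le d$, $\xi\le1/2$ and $\eta+2\gamma\le1$.

Write $x=(b,\sigma,u)\in\reals^d\times\reals^d\times\reals^d$, with any remaining coordinates equal to zero. There are $d+1$ equally likely scenarios. Scenario $0$ is the \emph{auditor}, and scenarios $1,\dots,d$ are \emph{workers}. The adversary draws the following objects independently.
\begin{itemize}
\item Uniformly random orthonormal keys $a_1,\dots,a_k\in\reals^d$. Put $m_t=a_1+\dots+a_t$ and $m_0=0$.
\item A uniformly random sequence of distinct workers $s_1,\dots,s_k$. Let $\sigma^*\in\{0,1\}^d$ be the indicator vector of these workers.
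\item For each $t\le k$, a uniformly random orthogonal basis $u_{t,1},\dots,u_{t,d}$ of vectors of norm $\sqrt d$, and independent uniform signs $\varepsilon_{t,1},\dots,\varepsilon_{t,d}$.
\end{itemize}
Put $\lambda_t=\frac1d\sum_i\varepsilon_{t,i}u_{t,i}$. This is a uniformly random unit vector with $\lambda_t^\top(\varepsilon_{t,i}u_{t,i})=1$ for all $i$. The hidden point is $z^*=(m_k,\sigma^*,0)$.

\subsection{Answering the subproblems}

Divide the first $kT$ rounds into $k$ \emph{epochs} of $T$ rounds. The queries of a round are processed one at a time. For a query $\omega$ to scenario $s$ in epoch $j$, write $-\omega=w=(w_b,w_\sigma,w_u)$. The adversary creates a \emph{candidate} $(b,\sigma,u)$ of scenario $s$ in two steps.

\emph{The part $b$.} The adversary maintains one closed convex set $P\subseteq\reals^d$, initially $\reals^d$. It chooses $b$ to maximize $w_b^\top b$ over $P\cap\{b:\norm{b-m_{j-1}}\le r\}$. It then intersects $P$ with the \emph{wall}
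\[
\{b':(b-m_{j-1})^\top(b'-m_{j-1})\le r^2/2\}.
\]
At the end of epoch $j$, it also intersects $P$ with $\{b':a_j^\top b'=1\}$.

\emph{The part $(\sigma,u)$.} The adversary maximizes $w_\sigma^\top\sigma+w_u^\top u$ subject to $\sigma\in\{0,1\}^d$ and the following constraints.
\begin{center}
\begin{tabular}{lll}
\hline
State of $s$ & Condition & Constraints\\
\hline
auditor & $s=0$ & $\sum_i\sigma_i\le k$, \ $u=0$\\
dormant & $s\notin\{0,s_1,\dots,s_j\}$ & $\norm u\le\xi\sqrt d\,\sigma_s$\\
active & $s=s_j$ & $\sigma_s=1$, \ $u\in\{\varepsilon_{j,i}u_{j,i}:i\le d\}$\\
finished & $s\in\{s_1,\dots,s_{j-1}\}$ & $\sigma_s=1$, \ $u=0$\\
\hline
\end{tabular}
\end{center}
In the active state the signs are inspected lazily. The adversary goes through the uninspected signs in order of decreasing $|w_u^\top u_{j,i}|$, and stops at the first one with $\varepsilon_{j,i}w_u^\top u_{j,i}\ge0$. It then takes the best index among all those inspected so far. This index is a maximizer, and the maximum is nonnegative. All ties are broken by fixed rules.

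The answer to the query is the earliest maximizer of $w^\top x$ among all candidates of scenario $s$ so far, with cost $v=0$. The adversary aborts if it runs out of signs or if the feasible set for $b$ is empty.

\begin{lemma}\label{LemGood}
For every deterministic method, there is a draw for which the adversary does not abort and the following hold for every query $w$ in every epoch $j$, with candidate $(b,\sigma,u)$.
\begin{enumerate}
\item For $t\ge j$, we have $|a_t^\top b|\le\gamma$, and $m_t$ satisfies the wall of this query.
\item If the query goes to $s_t$ with $t>j$, then $|w_u^\top u_{t,i}|\le\xi\sqrt d\norm{w_u}$ for all $i$, and $|\lambda_t^\top u|\le\eta\,\sigma_{s_t}$.
\item If the query goes to the auditor, then $\sum_{t\ge j}\sigma_{s_t}\le\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a$ be uniform on the unit sphere of a subspace of dimension at least $d/2$, and let $f$ be a fixed vector. The spherical cap bound \cite[Lemma 2.2]{Ball} gives
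\begin{equation}\label{EqCap}
\Pr\big[|a^\top f|>\xi\norm f\big]\le2e^{-d\xi^2/4}=2n^{-5}.
\end{equation}

Consider a candidate created in epoch $j$ before any abort. The run up to this point has not used the keys $a_t$ with $t\ge j$, nor the workers, bases and signs with index $t>j$. Condition on this run.

For $t\ge j$, both $a_t$ and $(m_t-m_{j-1})/\sqrt{t-j+1}$ are uniform unit vectors orthogonal to $a_1,\dots,a_{j-1}$. Apply \eqref{EqCap} to them with $f=b-m_{j-1}$. This gives property 1, since $a_t^\top m_{j-1}=0$, $\xi r=\gamma$ and $\xi r\sqrt k=r^2/2$. For property 2, apply \eqref{EqCap} to $u_{t,i}/\sqrt d$ with $f=w_u$, and to $\lambda_t$ with $f=u$, noting that $\norm u\le\xi\sqrt d\,\sigma_{s_t}$. There are at most $n^3$ queries and at most $n$ such inequalities for each, so the total failure probability is at most $2/n$.

For a candidate of the auditor, $\sigma$ has at most $k$ ones. Given the workers before it, each $s_t$ with $t>j$ hits one of these with probability at most $2k/d$. Property 3 can fail only if there are at least $\nu$ such hits. This has probability at most
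\[
\binom k\nu\Big(\frac{2k}d\Big)^\nu\le\Big(\frac{2ek^2}{d\nu}\Big)^\nu\le2^{-\nu},
\]
because $k^2/d\le n^{1/3}$ by \eqref{EqK}, while $\nu$ is of order $\sqrt n/\ln n$.

Each newly inspected sign ends its scan with conditional probability at least $1/2$. An epoch has $T\le d/4$ scans. Running out of signs therefore requires fewer than $d/4$ successes in $d$ such trials, which has probability at most $e^{-d/8}$ by Hoeffding's inequality.

For large $n$, these failure probabilities sum to less than one over all queries and epochs. Outside the failure events, property 1 and the orthonormality of the keys give $m_{j-1}\in P$ throughout epoch $j$. So the feasible set for $b$ is never empty.
\end{proof}

Fix such a draw. Define two instances, $I_0$ and $I_1$. In both, the columns of scenario $s$ are its $kT$ candidates and the point $z^*$. All costs are zero, except that in $I_1$ the auditor's column $z^*$ costs $1/(2p_0)$. These are two-stage SMIPs: take $c=0$, and let binary recourse variables that sum to one select a column and force $x$ to equal its first-stage part.

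\begin{lemma}\label{LemConsistent}
Every answer in the first $kT$ rounds is optimal for \eqref{EqSub} in both $I_0$ and $I_1$.
\end{lemma}
\begin{proof}
Fix a query $w$ to scenario $s$ in epoch $j$, with candidate $(b,\sigma,u)$. The answer is at least as good as this candidate and all earlier ones, and costs are nonnegative. It therefore suffices to prove
\[
w_b^\top b'\le w_b^\top b,\qquad w_\sigma^\top\sigma'+w_u^\top u'\le w_\sigma^\top\sigma+w_u^\top u,
\]
whenever $(b',\sigma',u')$ is $z^*$ or a later candidate of $s$.

The point $b'$ lies in the set $P$ used for this query and satisfies its wall. For later candidates this holds because $P$ only shrinks, and for $z^*$ it follows from Lemma~\ref{LemGood}. If $\norm{b-m_{j-1}}=r$, the wall gives $(b-m_{j-1})^\top(b'-b)<0$. Otherwise $b$ is interior to the ball. In both cases, a short step from $b$ towards $b'$ stays in $P$ and in the ball. Optimality of $b$ gives the first inequality.

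The second inequality is clear if $(\sigma',u')$ satisfies the constraints of the current state. There are two other cases. If $s$ is dormant and $(\sigma',u')$ comes from its active state, then $\sigma'_s=1$ and $w_u^\top u'\le\xi\sqrt d\norm{w_u}$ by Lemma~\ref{LemGood}. Some dormant choice with the same $\sigma'$ is then at least as good. If $s$ is active and $(\sigma',u')$ comes from $z^*$ or from its finished state, then $\sigma'_s=1$ and $w_u^\top u'=0\le w_u^\top u$.
\end{proof}

\subsection{The dual values of the two instances}

Hiding the vectors $u_{t,i}$ weakens each link of the chain by about $\eta$. On its own, this would limit the chain to about $\sqrt n$ links. The variables $\sigma$ remove this limit. A link is weakened only when $\sigma_{s_t}=1$, and the auditor's candidates have $\sigma_{s_t}=1$ for few of the workers still to come.

\begin{lemma}\label{LemValues}
The Lagrangian dual values of $I_0$ and $I_1$ are $0$ and $1/2$. Both instances satisfy (A1)--(A3) with
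\[
D=\sqrt{2k},\qquad R=8k,\qquad M=n,\qquad\chi=50k^{3/2}.
\]
\end{lemma}
\begin{proof}
Let $e_t(x)=1-a_t^\top b$ for $t\ge1$, and let $e_0=0$. By the construction of $P$ and Lemma~\ref{LemGood}, a candidate from epoch $j$ satisfies
\begin{equation}\label{EqE}
e_t=0\quad(t<j),\qquad|e_t-1|\le\gamma\quad(t\ge j).
\end{equation}
Put $\alpha=1-\eta-2\gamma\in[0,1]$, and define the affine functions
\[
h_{s_t}(x)=e_{t-1}(x)-\alpha e_t(x)+\lambda_t^\top u-\eta(1-\sigma_{s_t}),\qquad h_0=-\sum_{t=1}^kh_{s_t}.
\]
Set $h_s=0$ for the other workers. These functions sum to zero, and each vanishes at $z^*$. The four terms of $h_{s_t}$ have orthogonal gradients of norm at most one. So $\norm{\nabla h_{s_t}}\le2$ and $\sum_s\norm{\nabla h_s}\le4k$.

We check that $h_{s_t}\ge0$ on the candidates of worker $s_t$, using \eqref{EqE} and Lemma~\ref{LemGood}.
\begin{itemize}
\item In the dormant state, $h_{s_t}\ge1-\gamma-\alpha(1+\gamma)-\eta\ge0$.
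\item In the active state, $e_{t-1}=0$ and $\lambda_t^\top u=\sigma_{s_t}=1$, so $h_{s_t}\ge1-\alpha(1+\gamma)\ge0$.
\item In the finished state, $h_{s_t}=0$.
\end{itemize}
Next, consider a candidate of the auditor from epoch $j$, and let $q=k-j+1$. It has $u=0$, so
\begin{align*}
h_0&=e_k-(\eta+2\gamma)\sum_{t=1}^ke_t+\eta\sum_{t=1}^k(1-\sigma_{s_t})\\
&\ge1-\gamma-(\eta+2\gamma)(1+\gamma)q+\eta(q-\nu)\\
&\ge1-6k\gamma-\eta\nu\ \ge\ \tfrac12 .
\end{align*}

In $I_0$ all costs are zero and $z^*$ is feasible. So $\zld=0$, and $\omega^*=0$ is optimal. In $I_1$ the point $z^*$ has expected cost $1/2$. The multipliers $\omega_s^*=\nabla h_s/p_s$ are dual feasible, and
\[
\sum_sp_s\phi_s(\omega_s^*)=\sum_s\min_{(x,v)\in C_s}\big(p_sv+h_s(x)\big)\ge\tfrac12 .
\]
Thus $\zld=1/2$, and $z^*$ and $\omega^*$ are optimal. In both instances $\norm{z^*}=\sqrt{2k}$ and $\sum_sp_s\norm{\omega_s^*}\le4k$, which proves (A1). Every column has $\norm x^2\le k+r^2+2d\le n$ and $0\le v\le n$, which proves (A2).

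For (A3), take any $z$ and $(x_s,v_s)\in C_s$, and let $G=\max_s\norm{x_s-z}$. Write $x_0$ as a convex combination of the auditor's columns, and let $\vartheta$ be the total weight on its candidates. Then
\[
\vartheta/2\le\sum_sh_s(x_s)=\sum_s\nabla h_s^\top(x_s-z)\le4kG .
\]
A candidate of the auditor has $\norm{b-m_k}\le2\sqrt k$ and $\norm{\sigma-\sigma^*}\le\sqrt{2k}$, so it is within $3\sqrt k$ of $z^*$. Hence
\[
\norm{z-z^*}\le G+3\sqrt k\,\vartheta\le25k^{3/2}G .
\]
Finally, $\sum_sp_s(v_s+(\omega_s^*)^\top(x_s-z))\ge\zld$ gives $\sum_sp_sv_s-\zld\ge-4kG$. The bracket in (A3) is therefore at least $G/2$.
\end{proof}

\begin{theorem}\label{ThmLower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $D,R>0$ and $\kappa=\min\{\chi,1/\epsilon\}\ge50$. Suppose that a deterministic method determines $\zld$ within $\epsilon RD$ for all two-stage SMIPs that have $n$ first-stage variables and at most $n$ equally likely scenarios, and that satisfy (A1)--(A3) with $M=n$. Then, on one of these instances, it takes at least
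\[
c_0\,n\min\{\kappa,\ n/\ln n\}^{2/3}
\]
rounds.
\end{theorem}
\begin{proof}
Let $k\ge1$ be the largest integer that satisfies \eqref{EqK} and $50k^{3/2}\le\kappa$. By scaling, we may assume $D=\sqrt{2k}$ and $R=8k$. Lemma~\ref{LemValues} shows that $I_0$ and $I_1$ both belong to the class. Their dual values differ by $1/2$, whereas
\[
\epsilon RD\le\frac{8\sqrt2\,k^{3/2}}{50k^{3/2}}<\frac14 .
\]
By Lemma~\ref{LemConsistent}, a method that stops within $kT$ rounds receives the same answers on both instances. It then returns the same value, which is wrong for one of them. The number $kT$ has the stated order.
\end{proof}

\section{Conclusions and future work}\label{Sec5}

For $\kappa\le n$, the optimal number of rounds for deterministic scenario decomposition is $n\kappa^{2/3}$, up to logarithmic factors. The two terms balanced by the method explain the exponent. Reducing the weight of the inaccurate scenarios to $1/k$ costs about $nk$ rounds. After that, about $(\kappa/k)^2$ first-stage points must be probed, at about $n$ rounds each.

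The lower bound also limits what parallel computing can achieve. At $\kappa=n$, the sequential algorithm of \cite{DJLPY} needs only about $n$ subproblems per scenario on average. Yet every deterministic method needs about $n^{5/3}$ rounds, even with one processor for each scenario.

Several questions remain open. First, for $\kappa>n$ the complexity lies between about $n^{5/3}$ and $\min\{n\kappa^{2/3},n^2\}$, and we have not closed this gap. Second, the adversary of Section~\ref{Sec4} adapts to the queries, so Theorem~\ref{ThmLower} does not cover randomized methods. Third, our results count MILP rounds only. Algorithm~\ref{AlgCR} uses exact centroids and known values of the parameters in (A1)--(A3). Centroids of log-concave densities can be approximated by sampling \cite{LV}, but we have neither analyzed nor tested such an implementation. It would be useful to know whether the repair step keeps its benefit when centered rounds are replaced by the quadratic subproblems of FW-PH.

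\end{document}
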